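# A square-root law for certain synapses in contractive threshold-linear networks with noisy responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A synapse is called certain if it is present, with one sign, in every network that reproduces a set of responses within a given error. We ask how many synapses any experiment can make certain. We consider steady states of threshold-linear networks measured with independent Gaussian noise, for arbitrary stimuli fixed in advance. The tolerance on the summed squared error need only admit the true network. Let $R$ be the sum of all squared synaptic currents divided by the noise variance. For feedforward networks without a weight bound, we prove that the expected number of certain synapses is at most $(1+o(1))\sqrt{2R}$, and we construct stimuli attaining this constant. For $D$ recurrently connected neurons, we prove the bound $O(\sqrt R+D\ln 3D)$, provided that the true network is contractive with a fixed margin and obeys any weight bound with a fixed margin. A fully recurrent example attains this order. Under these assumptions, at fixed single-trial signal-to-noise ratio, certifying a fixed fraction of the connections among $N$ fully connected neurons requires $\Omega(N^3)$ trials.

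## I. INTRODUCTION

Recordings of neural activity rarely single out one wiring diagram. An appealing response is to consider every network that explains the recordings and to predict only what these networks share. Biswas and Fitzgerald [1] developed this approach for steady states of threshold-linear networks. For orthonormal activity patterns, they found exactly when a synapse is certain at zero error, and they gave sufficient conditions at nonzero error. A heuristic zero-error calculation and simulations suggested that the number of certain synapses grows in proportion to network size. Later work treated correlated patterns and ellipsoidal weight bounds [2].

These results help decide whether a given dataset makes a given synapse certain. They leave open how much could be gained from sharper conditions, more patterns, or better stimuli. Here we bound all three improvements at once, for Gaussian measurement noise and stimuli fixed in advance. In feedforward and contractive recurrent networks, with some slack in the weight bound, the number of certain synapses grows at most as the square root of the data's total signal-to-noise ratio. For recurrent networks we use the exact dynamical error defined in [1], which was analyzed there through a feedforward approximation.

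The linear version of the obstruction is classical. Projecting a least-squares confidence ellipsoid onto a coordinate gives a Scheffé interval, whose width grows as the square root of the number of fitted parameters [3]. Ranges of a coefficient over all low-error models are also studied as hacking intervals [4]. Thresholds make the problem harder. The ensemble is no longer convex, and a silent response can exclude networks while adding no locally fitted parameter. Such responses could conceivably defeat the Scheffé scaling. Our examples show that they do help, and our bounds show that they do not change the exponent. We know of no earlier bound of this kind for threshold-linear networks that holds for all stimuli.

Section II introduces the effect in a toy problem, and Section III defines the general problem. Section IV states the upper bounds and explains their geometry. Section V gives matching examples and converts the results into numbers of trials. Section VI discusses their scope. The Appendices contain the proofs.

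## II. A TOY PROBLEM WITH ONE INPUT AT A TIME

Consider one neuron with transfer function $\Phi(t)=\max(0,t)$ and $n$ inputs, each with true weight 1. Pattern $m$ drives input $m$ alone, with amplitude $b$. We observe $y_m=b+\xi_m$, where the $\xi_m$ are independent Gaussians of variance $\sigma^2$.

Suppose that all observations are positive. A model can then fit each of them perfectly, whereas the true network has error $|\xi|\approx\sigma\sqrt n$. A tolerance that admits the true network therefore leaves an unused allowance of at least $|\xi|$, and a model can spend all of it on one synapse. Deleting synapse $m$ while fitting the other responses costs $y_m$. Even at the tightest such tolerance, the synapse is certain only if

$$b+\xi_m>|\xi| .$$

Certifying all $n$ synapses thus takes a total signal-to-noise ratio $R=nb^2/\sigma^2\approx n^2$.

The allowance comes from overfitting, so one might look for stimuli that are harder to overfit. Subthreshold stimuli are natural candidates. Near the true weights they produce no response and cannot fit any noise, yet deleting a synapse can push them above threshold. We will determine how far this and any other choice of stimuli can go.

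## III. NETWORK ENSEMBLES FROM NOISY RESPONSES

**Networks and data:** As in [1], input neurons with rates $x$ drive $D$ neurons according to

$$\tau_i\frac{dy_i}{dt}=-y_i+\Phi\Big(\sum_m v_{im}z_m\Big),\qquad z=(y,x),\quad \tau_i>0 .$$

Weight matrices $v$ are supported on an arbitrary fixed set of candidate synapses $s=(i,m)$. We write $v_i$ for row $i$ and $v^{\rm rec}$ for the $D\times D$ recurrent block. The network is *feedforward* if no recurrent synapse is a candidate. Throughout, $|\cdot|$ is the Euclidean norm of a vector or array, $\|\cdot\|$ is the operator norm, and $C$ denotes absolute constants.

The true weights are $w$. We assume that they are *contractive* with margin $\kappa\in(0,1]$:

$$\|w^{\rm rec}\|\le1-\kappa. \tag{1}$$

Feedforward networks have $\kappa=1$. An experiment presents $P$ known input patterns. They may be correlated, repeated, arbitrarily numerous, and chosen with knowledge of $w$, but they may not depend on the noise. The true steady states form a $P\times D$ array $y^*$, and from now on $z=(y^*,x)$. We observe

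$$y=y^*+\xi,$$

where the entries of $\xi$ are independent $\mathcal N(0,\sigma^2)$ variables.

**Certain synapses:** Let $F(v)$ be the array of fixed points that network $v$ reaches from the observed responses. Its error is $\mathcal E(v)=|F(v)-y|$, or $\infty$ if the dynamics do not converge [1]. The ensemble with tolerance $\varepsilon$ and weight bound $W\le\infty$ is

$$\mathcal V=\{v:\ \mathcal E(v)\le\varepsilon,\ |v_i|\le W\text{ for all }i\}.$$

A synapse is *certain* if it is positive throughout $\mathcal V$ or negative throughout $\mathcal V$. We call the ensemble *valid* if it contains $w$. Validity is what makes its predictions true.

For a given $W\ge\max_i|w_i|$, the smallest valid ensemble has $\varepsilon=|\xi|$. Let $K$ be its number of certain synapses. Enlarging an ensemble can only remove certain synapses, so $K$ bounds the count for every valid tolerance, including tolerances chosen after seeing the data.

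**Signal-to-noise ratio:** Synapse $s=(i,m)$ carries the current $w_{im}z_{\mu m}$ in pattern $\mu$. We define

$$b_s^2=\sum_{\mu=1}^P(w_{im}z_{\mu m})^2,\qquad R=\frac1{\sigma^2}\sum_s b_s^2 .$$

## IV. THE SQUARE-ROOT LAW

**Feedforward networks:** Without a weight bound, we obtain the best possible leading constant.

**Theorem 1.** *For every feedforward network and every experiment with $W=\infty$ and $R\ge2$,*

$$\mathbb E K\le\sqrt{2R}+CR^{1/4}\sqrt{\ln R}.$$

The proof shows that a network with a deleted synapse can still fit a definite amount of noise. Let $c$ be such a network, and perturb its other weights in opposite directions. The response difference

$$h(\delta)=F(c+\delta)-F(c-\delta)$$

is continuous and odd in $\delta$, however many thresholds are crossed. By the Borsuk–Ulam theorem, the image of a sphere in $k$ dimensions under $h$ meets every subspace of codimension $k-1$. A set that meets all these subspaces must contain directions well aligned with Gaussian noise. Fitting that noise pays for the deletion unless the synapse carries a large current, and few synapses can do so (Appendices A and B).

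**Recurrent networks and weight bounds:** A weight bound may exclude the networks that overfit, and recurrent perturbations may destabilize the dynamics. With fixed margins, neither effect changes the exponent.

**Theorem 2.** *Suppose that (1) holds and that $W^2\ge(1+\theta)\max_i|w_i|^2$ for some $\theta\in(0,1]$. Then, for every experiment,*

$$\mathbb E K\le\frac{C}{\kappa^{4}}\sqrt{\frac R\theta}+\frac{C}{\kappa^{6}}\,\frac{D\ln 3D}{\theta}.$$

The numbers of patterns and input neurons enter only through $R$. The additional idea in the proof is to rank synapses by the cost of deleting them. We delete one synapse as cheaply as possible and then perturb those that cost more. If some large perturbation barely changed the responses, it would provide a cheaper deletion of a costlier synapse, contradicting the ranking. Hence all these perturbations move the responses, and the topological argument applies again (Appendix C).

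## V. EXPERIMENTS THAT REACH THE LIMIT

**Three constructions:** The following examples test the constant in Theorem 1, the role of the weight margin, and the recurrent case.

**Theorem 3.** *There are networks, experiments and nonrandom tolerances of each of the following kinds such that, with probability tending to one as $n\to\infty$, the ensemble is valid and every candidate synapse is certain.*

*(a) One feedforward neuron with $n$ synapses, $W=\infty$, and $R=(1+o(1))\,n^2/2$.*

*(b) For each fixed $\theta\in(0,1]$, one feedforward neuron with $n$ synapses, $W^2=(1+\theta)|w|^2$, and $R\le Cn^2\theta\ln(e/\theta)$.*

*(c) For $n$ a power of 4, a network of $n$ neurons, each with synapses from all the others and from one private input, with $\kappa=1/2$, $W=\infty$, and $R\le Cn^4$.*

Example (a) attains $\sqrt{2R}$ by placing all but one stimulus exactly at threshold, where a model can fit positive noise but not negative noise. For linear neurons the corresponding limit is $\sqrt R$ (Appendix B). In the setting of Theorem 1, the threshold is therefore worth exactly a factor of $\sqrt2$ at leading order.

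Example (b) places the stimuli below threshold, and the weight bound prevents a model from activating more than an $O(\theta)$ fraction of them. It shows that the factor $\theta^{-1/2}$ in Theorem 2 is necessary up to $\sqrt{\ln(e/\theta)}$. Example (c) has $n^2=\Omega(\sqrt R)$ certain synapses, nearly all of them recurrent. Appendix D gives the constructions.

**The number of trials:** Suppose that $T$ trials are divided equally among the patterns, with noise variance $\sigma_1^2$ per neuron and trial. Suppose also that each presynaptic neuron has root-mean-square rate at most $\bar z$. Whether or not repeated trials are averaged,

$$R\le DT\,\frac{\bar z^{\,2}\max_i|w_i|^2}{\sigma_1^2}.$$

Hold the last fraction, which is the single-trial signal-to-noise ratio, fixed together with $\kappa$ and $\theta$. Theorem 2 then bounds the number of certain synapses per neuron:

$$\frac{\mathbb EK}{D}=O\Big(\sqrt{T/D}+\ln 3D\Big). \tag{2}$$

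With $T=O(D)$ trials, only logarithmically many synapses per neuron are certain on average. If each neuron has $N\gg\ln 3D$ candidate synapses, certifying a fixed fraction in expectation requires

$$T=\Omega(N^2D).$$

For $N=D$ this is cubic, and example (c) attains it with trial-averaged responses.

**Comparison with linear scaling:** For one neuron with orthonormal patterns, $R\le W^2/\sigma^2$. If the relative noise $\sigma\sqrt P/W$ and the margin $\theta$ are fixed, Theorem 2 gives $\mathbb EK=O(\sqrt P)$. This does not contradict the linear growth reported in [1]. Those simulations used nearly zero error and a weight bound within a factor $1+O(1/N)$ of the smallest exact solution. Our result shows that linear growth cannot persist when both the relative noise and the weight margin stay bounded away from zero.

## VI. DISCUSSION

Under our assumptions, no refinement of the certainty condition and no choice of stimuli can improve on the square-root law. The limit belongs to the definition of the ensemble, because the data may contain much more information. In the toy problem, declare a synapse excitatory when $y_m>2\sigma\sqrt{\ln n}$. Whatever the weights, the probability of any false declaration is at most $1/n$. With $b=4\sigma\sqrt{\ln n}$, this rule finds all $n$ unit synapses with probability at least $1-1/n$. It needs only $R=16n\ln n$, compared with order $n^2$ for certainty.

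This suggests constraining how the error is distributed. One step is to give each neuron its own tolerance and treat its presynaptic rates as exact, as in the feedforward approximation of [1]. Our theorems then apply to each neuron with $D=1$, with no assumption on recurrent stability. The factor $D$ disappears from the lower bound, but $\Omega(N^2)$ trials remain necessary. Going further requires additional information about the weights or a different criterion of fit.

Several questions remain open. We have not optimized the powers of $\kappa$ or the additive term in Theorem 2, and a logarithmic gap remains in $\theta$. Our bound for the pooled recurrent error does not cover multistable networks. Our proofs also do not cover non-Gaussian noise or closed-loop experiments, in which later stimuli depend on earlier measurements.

## APPENDICES

Because $\Phi$ is positively homogeneous, we rescale all rates so that $\sigma=1$.

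### A. Opposite Perturbations Force Overfitting

**Preliminaries:** We use five standard results. Here $g_n$ is a standard Gaussian vector in $\mathbb R^n$, for which $\sqrt{n-1}\le\mathbb E|g_n|\le\sqrt n$.

1. *Borsuk–Ulam* [5]. If $\Omega$ is a bounded, open, symmetric neighborhood of $0$ in $\mathbb R^k$, every continuous odd map $\partial\Omega\to\mathbb R^{k-1}$ has a zero.
2. *Gordon's inequality* [6]. If $A$ is an $n\times M$ standard Gaussian matrix and $\Sigma$ is a closed set of unit vectors, then $\mathbb E\min_{t\in\Sigma}|At|\ge\mathbb E|g_n|-\mathbb E\max_{t\in\Sigma}\langle g_M,t\rangle$.
3. *Gaussian concentration* [7]. If $\Gamma$ is $\ell$-Lipschitz, then $\Pr[\Gamma(g_M)\le\mathbb E\Gamma-t]\le e^{-t^2/2\ell^2}$ for $t>0$.
4. *Sudakov–Fernique* [8]. If two bounded Gaussian processes have the same mean function, and every increment of the first has variance at most that of the second, then the first has no larger expected supremum.
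5. *Bandeira–van Handel* [9, Theorem 3.1 and Corollary 3.2]. Let $\zeta_{im}$ be independent symmetric variables whose even moments are at most those of a standard Gaussian. If every row and column of a $D\times D$ matrix $(a_{im})$ has norm at most $\alpha$, then $\mathbb E\|(a_{im}\zeta_{im})\|\le C(\alpha+\max|a_{im}|\sqrt{\ln D})$.

Using the Borsuk–Ulam theorem in place of a linear dimension count is a familiar idea from nonlinear approximation [10]. We combine it with Gordon's inequality as follows.

**Lemma 1.** *Let $k\ge3$, let $\Omega$ be as above, and let $f:\partial\Omega\to\mathbb R^M$ be continuous and nonrandom. Suppose that for all $a\in\partial\Omega$,*

$$|f(a)-f(-a)|=r>0,\qquad |f(a)|^2+|f(-a)|^2\le2\Lambda^2 .$$

*If $G=r\sqrt{k-2}-\Lambda^2>0$, then a standard Gaussian vector $\xi$ satisfies*

$$\Pr\big[\,|f(a)-\xi|>|\xi|\text{ for all }a\in\partial\Omega\,\big]\le e^{-G^2/16\Lambda^2}.$$

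*Proof.* Put $h(a)=f(a)-f(-a)$. For every $(k-1)\times M$ matrix $A$, the odd map $Ah$ has a zero. Gordon's inequality for $\Sigma=h(\partial\Omega)/r$ therefore gives

$$\mathbb E\max_a\langle\xi,h(a)\rangle\ge r\sqrt{k-2}.$$

Define

$$\Gamma(\xi)=\max_a\big(|\xi|^2-|f(a)-\xi|^2\big)=\max_a\big(2\langle\xi,f(a)\rangle-|f(a)|^2\big).$$

Using $a$ in $\Gamma(\xi)$ and $-a$ in $\Gamma(-\xi)$ shows that

$$\Gamma(\xi)+\Gamma(-\xi)\ge2\max_a\langle\xi,h(a)\rangle-2\Lambda^2 .$$

Since $\xi$ and $-\xi$ have the same law, $\mathbb E\Gamma\ge G$. The function $\Gamma$ is $2\sqrt2\Lambda$-Lipschitz, so concentration gives the stated bound on $\Pr[\Gamma<0]$. ∎

In both applications, $f(a)=F(v)-y^*$ for a network $v$ that obeys the weight bound and lacks a specified synapse. The inequality $|f(a)-\xi|\le|\xi|$ places $v$ in the smallest valid ensemble. Lemma 1 thus bounds the probability that the synapse is certain.

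### B. The Sharp Bound for Feedforward Networks

**Proof of Theorem 1:** Write $F(v)=\Phi(Xv)$, where $X$ is the linear map from candidate weights to the $PD$ input drives. Let $n$ be its rank, and let $e_s$ be the unit vector of synapse $s$.

If $Xe_s$ lies in the span of the other columns of $X$, then $s$ can be deleted without changing any drive, so it is never certain. The remaining synapses form a nonrandom set $B$ whose columns are linearly independent. Hence $K\le|B|\le n$, and we may assume $n\ge4$.

*Perturbing a network that lacks a synapse.* Fix $s\in B$ and put $c=w-w_se_s$. Choose a subspace $U\subset\{\delta:\delta_s=0\}$ of dimension $k=n-1$ on which $X$ is injective. For $\delta\in U$, define

$$f(\delta)=F(c+\delta)-y^*,\qquad h(\delta)=f(\delta)-f(-\delta).$$

Since $\Phi$ is 1-Lipschitz, $|f(0)|\le b_s$. The scalar inequality $|\Phi(\eta+d)-\Phi(\eta-d)|\ge|d|-|\eta|$ gives $|X\delta|\le|h(\delta)|+|Xc|$. Thus $\Omega=\{\delta\in U:|h(\delta)|<r\}$ is a bounded, open, symmetric neighborhood of $0$, and $|h|=r$ on its boundary.

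Next, consider corresponding entries $f_\pm=\Phi(\eta\pm d)-y^*$ and $f_0=\Phi(\eta)-y^*$ of $f(\pm\delta)$ and $f(0)$. We claim that $f_+f_-\le f_0^2$.

- If $f_+f_-\le0$, there is nothing to prove.
- If both are positive, then both drives are positive because $y^*\ge0$. Hence $f_0=(f_++f_-)/2$.
- If both are negative, convexity gives $f_0\le(f_++f_-)/2<0$.

In the last two cases the claim follows from the inequality of arithmetic and geometric means. Summing over entries,

$$|f(\delta)|^2+|f(-\delta)|^2\le|h(\delta)|^2+2b_s^2. \tag{B.1}$$

*Counting certain synapses.* Put $\nu=(n-3)/2$ and $r^2=2\nu$. By (B.1), we can use Lemma 1 with $\Lambda^2=\nu+b_s^2$ and $G=\nu-b_s^2$. Let $t=\sqrt{32\nu\ln n}$. If $b_s^2\le\nu-t$, then $s$ is certain with probability at most $e^{-t^2/32\nu}=1/n$. Together, these synapses contribute at most 1 to $\mathbb EK$.

Set

$$n'=2(\nu-t)=n-3-8\sqrt{(n-3)\ln n}.$$

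If $n'\ge\sqrt{2R}$, then at most $2R/n'\le\sqrt{2R}$ synapses have $b_s^2>\nu-t$, so $\mathbb EK\le\sqrt{2R}+1$. Otherwise $n\le C\sqrt R$, because $n'\ge n/2$ for large $n$. In that case

$$K\le n\le\sqrt{2R}+3+8\sqrt{n\ln n}\le\sqrt{2R}+CR^{1/4}\sqrt{\ln R}.\qquad∎$$

**Linear neurons:** If $\Phi$ is replaced by the identity, the right side of (B.1) improves to $|h|^2/2+2b_s^2$. Taking $\nu=n-3$ and $r^2=4\nu$ again gives $\Lambda^2=\nu+b_s^2$ and $G=\nu-b_s^2$. The same count yields $\mathbb EK\le(1+o(1))\sqrt R$. The stimuli of Section II attain this with $b=\sqrt n+3\sqrt{\ln n}$.

### C. The Bound for Recurrent Networks with Bounded Weights

**Comparing fixed points:** Call $v$ *stable* if $\|v^{\rm rec}\|\le1-\kappa/2$. For such $v$, the map

$$\mathcal T_v(Y)=\Phi\big((Y,x)v^{\mathsf T}\big)$$

is a contraction with factor $1-\kappa/2$. Its unique fixed point attracts every trajectory. Indeed, if $d$ is the difference between two trajectories, then $\frac{d}{dt}\sum_i\tau_id_i^2\le-\kappa|d|^2$. Therefore $F(v)$ is this fixed point, which is continuous in $v$ and independent of the noise. For every array $Y$,

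$$\frac\kappa2|Y-F(v)|\le|\mathcal T_v(Y)-Y|\le2|Y-F(v)|. \tag{C.1}$$

We measure the cost of a network using the drives $\eta(v)=zv^{\mathsf T}$, which are the $\eta$-coordinates of [1]. Define

$$\psi_{\mu i}(v)=\begin{cases}|\eta_{\mu i}(v)-y^*_{\mu i}|,&y^*_{\mu i}>0,\\ \Phi(\eta_{\mu i}(v)),&y^*_{\mu i}=0,\end{cases}\qquad\Psi(v)=|\psi(v)| .$$

The two cases are the constrained and semi-constrained dimensions. Each entry is nonnegative and convex, so $\Psi$ is convex. Moreover, $\Psi(w)=0$ and $\Psi(w-w_se_s)\le b_s$. The residual $\Delta(v)=\mathcal T_v(y^*)-y^*$ satisfies $|\Delta(v)|\le\Psi(v)$, so (C.1) gives

$$|F(v)-y^*|\le2\Psi(v)/\kappa. \tag{C.2}$$

**Lemma 2.** *Suppose that $c\pm\delta$ are stable, $\Psi(c)\le\rho$, and $|F(c+\delta)-F(c-\delta)|\le\rho$. Then*

$$|F(c\pm\delta)-y^*|\le6\rho/\kappa,\qquad\Psi(c\pm\delta)\le26\rho/\kappa .$$

*Proof.* The midpoint $c$ is stable, and by symmetry it suffices to treat $c+\delta$. Let $Y=F(c+\delta)$. Then $\mathcal T_{c+\delta}(Y)=Y$, and (C.1) gives $|\mathcal T_{c-\delta}(Y)-Y|\le2\rho$. Because $\Phi$ is monotone, each entry of $\mathcal T_c(Y)$ lies between the corresponding entries of $\mathcal T_{c\pm\delta}(Y)$. Hence $|\mathcal T_c(Y)-Y|\le2\rho$, and $|Y-F(c)|\le4\rho/\kappa$. Adding (C.2) proves the first bound. By (C.1), it follows that $|\Delta(c\pm\delta)|\le12\rho/\kappa$.

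For the second bound, we show that, entry by entry,

$$\psi(c+\delta)\le|\Delta(c+\delta)|+|\Delta(c-\delta)|+2\psi(c).$$

If $y^*=0$ or $\eta(c+\delta)\ge y^*$, the left side equals $\Delta(c+\delta)$. Otherwise it equals

$$y^*-\eta(c+\delta)=\big[\eta(c-\delta)-y^*\big]-2\big[\eta(c)-y^*\big]\le\Delta(c-\delta)+2\psi(c).$$

Taking norms gives $\Psi(c+\delta)\le24\rho/\kappa+2\rho\le26\rho/\kappa$. ∎

**Perturbations that preserve stability:** Let $q\in(0,1]$. Call a synapse $s=(i,m)$ *small* if $0<w_s^2\le q|w_i|^2$ and, when $s$ is recurrent, also $w_s^2\le q/\ln3D$. Rows of $w^{\rm rec}$ have norm at most 1, so at most $2D\ln(3D)/q$ nonzero synapses are not small.

We describe perturbations by relative changes $u$, writing $v(u)=w+w\circ u$, where $\circ$ is the entrywise product. For an absolute constant $C_0\ge1$ chosen below, let $\mathcal K$ be the compact, convex, symmetric set of $u$ satisfying

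$$\max_s|u_s|\le2,\qquad\sum_mw_{im}^2|u_{im}|\le18q|w_i|^2\ \text{ for all }i,\qquad\|(w\circ u)^{\rm rec}\|\le C_0\sqrt q. \tag{C.3}$$

Note that $-e_s\in\mathcal K$ for every small $s$. The next construction adapts Rothvoss's idea of projecting a Gaussian vector onto a symmetric convex set [11].

**Lemma 3.** *Let $J$ be a set of $j$ small synapses, with $k=\lfloor qj/288\rfloor\ge1$. There is a continuous odd map $\varphi:\mathbb R^k\to\mathcal K$, with values supported on $J$, such that $\max_s|\varphi_s(a)|\ge1/2$ whenever $|a|=1$.*

*Proof.* We first thin $J$. Each synapse belongs to at most three *lines*: its row of $w$ and, if it is recurrent, its row and column of $w^{\rm rec}$. Sample the members of $J$ independently with probability $q$. Discard a sampled synapse if, in one of its lines, the other sampled synapses carry more than $8q$ times that line's total squared weight. By Markov's inequality, each member of $J$ survives with probability at least $5q/8$.

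Some outcome therefore leaves a set $S$ of size $n\ge qj/2\ge144k$. Since its members are small, $S$ carries squared weight at most $9q|w_i|^2$ in row $i$ of $w$, and at most $9q$ in each row and column of $w^{\rm rec}$.

Let $\mathcal K_S=\mathcal K\cap\mathbb R^S$. Let $g$ be a standard Gaussian vector on $S$, and let $\bar g$ be $g$ with its entries clipped to $[-2,2]$. Then $\bar g$ always satisfies the first two conditions in (C.3). The Bandeira–van Handel bound gives $\mathbb E\|(w\circ\bar g)^{\rm rec}\|\le C\sqrt q$. We choose $C_0$ so that the third condition holds with probability at least $0.9$. A standard Gaussian scalar has $\mathbb E\,\Phi(|g_1|-2)^2<0.012$. Also, $|\bar g|\le2\sqrt n$ and $0\in\mathcal K_S$. Hence

$$\mathbb E\operatorname{dist}(g,\mathcal K_S)\le0.11\sqrt n+0.1\cdot2\sqrt n=0.31\sqrt n .$$

Now let $A$ be an $n\times k$ standard Gaussian matrix. With $H$ the support function of $\mathcal K_S$,

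$$\operatorname{dist}(p,\mathcal K_S)=\max_{|t|\le1}\big(\langle t,p\rangle-H(t)\big).$$

For $|t|\le1$ and $|a|=1$, compare the process $\langle t,Aa\rangle-H(t)$ with $\langle t,g\rangle+\langle a,g_k\rangle-H(t)$, where $g_k$ is independent of $g$. Their means agree, and their increment variances satisfy

$$|t-t'|^2+\langle t,t'\rangle|a-a'|^2\le|t-t'|^2+|a-a'|^2 .$$

The Sudakov–Fernique and Gordon inequalities give, respectively,

$$\mathbb E\max_{|a|=1}\operatorname{dist}(Aa,\mathcal K_S)\le0.31\sqrt n+\sqrt k,\qquad\mathbb E\min_{|a|=1}|Aa|\ge\sqrt{n-1}-\sqrt k .$$

Since $n\ge144k$, the second bound exceeds the first by at least $\sqrt n/2$. Thus some $A$ satisfies $|Aa|-\operatorname{dist}(Aa,\mathcal K_S)\ge\sqrt n/2$ for all unit $a$. Let $\varphi(a)$ be the point of $\mathcal K_S$ nearest to $Aa$. This map is continuous and odd. For unit $a$ we have $|\varphi(a)|\ge\sqrt n/2$, so one of its $n$ coordinates has magnitude at least $1/2$. ∎

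**Proof of Theorem 2:** For $u\in(75/\kappa)\mathcal K$, (C.3) gives

$$\|v(u)^{\rm rec}\|\le1-\kappa+\frac{75C_0\sqrt q}{\kappa},\qquad|v(u)_i|^2\le\Big[1+\Big(2+\frac{150}\kappa\Big)\frac{75}\kappa\,18q\Big]|w_i|^2 .$$

Choose $q=c_0\theta\kappa^4$ with $c_0$ a sufficiently small absolute constant. All these networks are then stable and obey the weight bound.

*Ranking the synapses.* For each small synapse, define its deletion cost

$$\rho_s=\min\{\Psi(v(u)):u\in3\mathcal K,\ u_s=-1\}\le b_s .$$

List the small synapses as $s_1,s_2,\ldots$ in order of nonincreasing cost. This order is nonrandom. Fix $s=s_{j+1}$ with

$$j\ge j_0=1800\Big(\frac1q+\frac1{\kappa^2}\sqrt{\frac Rq}\Big),$$

and write $\rho=\rho_s$. The squared costs sum to at most $R$, so $\rho^2\le R/j$. Let $u$ attain the minimum. If $\rho=0$, then (C.2) shows that $v(u)$ reproduces $y^*$ without synapse $s$, which is therefore never certain. Assume now that $\rho>0$.

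Apply Lemma 3 to $J=\{s_1,\ldots,s_j\}$, and define

$$u(a)=u+\frac{72}\kappa\varphi(a),\qquad f(a)=F\big(v(u(a))\big)-y^*,\qquad h(a)=f(a)-f(-a).$$

Each $u(a)$ lies in $(75/\kappa)\mathcal K$. Each network $v(u(a))$ lacks synapse $s$, because $s\notin J$. The networks $v(u(\pm a))$ have midpoint $v(u)$, as Lemma 2 requires.

*Every large perturbation changes the responses.* We claim that $|h(a)|>\rho$ whenever $|a|=1$. Suppose that this fails at $a$. Replacing $a$ by $-a$ if necessary, some $s'\in J$ has $\varphi_{s'}(a)\le-1/2$. Then

$$u(a)_{s'}\le6-36/\kappa\le-30/\kappa .$$

Put $t=-1/u(a)_{s'}$, so that $0<t\le\kappa/30$. The vector $t\,u(a)$ lies in $3\mathcal K$, and its $s'$ entry is $-1$. Convexity of $\Psi$, the identity $\Psi(w)=0$, and Lemma 2 give

$$\rho_{s'}\le\Psi\big(v(t\,u(a))\big)\le t\,\Psi\big(v(u(a))\big)\le\tfrac{26}{30}\rho<\rho .$$

This contradicts the ranking and proves the claim.

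*Applying the overfitting lemma.* Let $\Omega=\{a:|a|<1,\ |h(a)|<\rho\}$. By the claim, its boundary avoids the unit sphere, so $|h|=\rho$ on $\partial\Omega$. Lemma 2 gives $|f|\le6\rho/\kappa$ there. We use Lemma 1 with $r=\rho$ and $\Lambda=6\rho/\kappa$.

The condition $j\ge j_0$ implies both $k-2\ge qj/600$ and $72\sqrt{R/j}\le\kappa^2\sqrt{qj/600}$. Consequently,

$$G=\rho\sqrt{k-2}-36\rho^2/\kappa^2\ge\tfrac12\rho\sqrt{k-2},$$

and

$$\Pr[s_{j+1}\text{ is certain}]\le e^{-\kappa^2(k-2)/2304}\le e^{-c_1\kappa^2qj}$$

for an absolute $c_1>0$. These probabilities sum to at most $C/(\kappa^2q)$. Synapses with $w_s=0$ are never certain, since the ensemble contains $w$. Counting all the remaining synapses as certain, we obtain

$$\mathbb EK\le\frac{2D\ln3D}q+j_0+1+\frac C{\kappa^2q}.$$

Substituting $q=c_0\theta\kappa^4$ proves the theorem. ∎

### D. Constructions for Theorem 3

**A common design for (a) and (b):** Give one neuron $n$ true weights equal to 1. For $b>0$ and $\lambda\in\{1,1/2\}$, use the $n+1$ patterns

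$$x_{0m}=b/\sqrt n,\qquad x_{\mu m}=b(\lambda/n-\delta_{\mu m}),\quad\mu=1,\ldots,n,$$

where $\delta_{\mu m}$ is the Kronecker delta. As in [1], inputs may take either sign. Direct summation gives $R=b^2\big(n+(1-\lambda)^2\big)$.

The true neuron responds only to pattern 0. If $\bar v$ is the mean weight of a model, its response errors $f=F(v)-y^*$ are

$$f_0=b\sqrt n\,\big(\Phi(\bar v)-1\big),\qquad f_\mu=b\,\Phi(\lambda\bar v-v_\mu)\ge0 .$$

Set $\varepsilon^2=n+n^{2/3}$. With probability tending to one,

$$\big||\xi|^2-n\big|\le n^{2/3},\qquad\max_\mu|\xi_\mu|\le2\sqrt{\ln n},\qquad\sum_\mu\Phi(\xi_\mu)^2\le\frac n2+n^{2/3}.$$

On this event the ensemble is valid, and all its members satisfy

$$\sum_\mu(f_\mu^2-2\xi_\mu f_\mu)\le2n^{2/3}. \tag{D.1}$$

In each case we show that a member with some $v_m\le0$ would violate (D.1).

**(a) Stimuli at threshold:** Take $\lambda=1$ and $b^2=n/2+4n^{2/3}$, so $R=(1+o(1))n^2/2$. If $v_m\le0$, then with $t=\Phi(\bar v)$,

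$$p^2:=f_0^2+f_m^2\ge b^2\big[n(t-1)^2+t^2\big]\ge\frac{n}{n+1}\,b^2 .$$

Patterns $0$ and $m$ contribute at least $p^2-6p\sqrt{\ln n}$ to (D.1). For large $n$, this expression is increasing over the allowed range of $p$. Every other pattern contributes at least $-\Phi(\xi_\mu)^2$, because $f_\mu\ge0$. The sum is at least $3n^{2/3}-O(\sqrt{n\ln n})$, which violates (D.1) for large $n$. ∎

**(b) Stimuli below threshold:** Take $\lambda=1/2$, $W^2=(1+\theta)n$, and $b^2=240\,\theta n\ell$, where $\ell=\ln(e/\theta)$. Then $R\le480\,n^2\theta\ell$.

Every member of the ensemble has $|f|\le\varepsilon+|\xi|\le3\sqrt n$. Pattern 0 therefore forces $\bar v=1+o(1)$, uniformly over the ensemble. The weight bound gives

$$\sum_\mu(v_\mu-\bar v)^2\le(\theta+o(1))\,n .$$

A pattern $\mu\ge1$ is active only if $\bar v-v_\mu>\bar v/2$. Thus at most $5\theta n$ of these patterns are active.

For any set of at most $5\theta n$ patterns, the sum of $\xi_\mu^2$ is at most

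$$20\,\theta n\ell+\sum_{\mu=1}^n\Phi(\xi_\mu^2-4\ell).$$

Since $\Phi(t)\le4e^{t/4}$, each term of the last sum has mean at most $4\sqrt2\,e^{-\ell}<3\theta$. By the law of large numbers, the whole expression is at most $23\,\theta n\ell$ with probability tending to one.

If $v_m\le0$, then $f_m\ge b/3$, and pattern $m$ contributes at least $b^2/10=24\,\theta n\ell$ to (D.1) for large $n$. Pattern 0 and each other active pattern contribute at least $-\xi_\mu^2$, and inactive patterns contribute zero. The sum is at least $\theta n\ell-4\ln n$, which violates (D.1). ∎

**(c) A recurrent network:** Let $\mathbf 1$ denote an all-ones vector. Let $\mathsf H$ be the $n\times n$ Kronecker power of the $4\times4$ matrix $\mathbf 1\mathbf 1^{\mathsf T}-2I$. Its entries are $\pm1$, its operator norm is $\sqrt n$, and each row sums to $\sqrt n$. Obtain $w^{\rm rec}$ by deleting the diagonal of $\mathsf H/(4\sqrt n)$. Then $\|w^{\rm rec}\|\le1/2$, and each row sum has magnitude at most $1/2$. Give each private input weight 1.

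Use $P=n$ patterns, with

$$y^*=\beta\big(I+\mathbf 1\mathbf 1^{\mathsf T}/\sqrt n\big),\qquad x=y^*(I-w^{\rm rec})^{\mathsf T},\qquad\beta=100\,n^{3/2}.$$

These arrays satisfy the fixed-point equations. Every column of $y^*$ or $x$ has norm at most $3\beta$, and $|w_i|^2\le2$. Hence $R\le18n\beta^2=O(n^4)$.

Take $\varepsilon=2n$, which is valid with probability tending to one. On that event, let $v$ be any member of the ensemble, stable or not, and put $Y=F(v)$. Then $|Y-y^*|\le4n$. All entries of $y^*$ are at least $100n$, so all entries of $Y$ are positive and the fixed-point equations are linear. Writing rows as column vectors, and letting $\gamma_i$ be the model's input weight onto neuron $i$, they read

$$Y(e_i-v_i^{\rm rec})=\gamma_i\,y^*(e_i-w_i^{\rm rec}).$$

The smallest singular value of $y^*$ is $\beta$. Thus $Y$ is invertible, and

$$\|Y^{-1}y^*-I\|\le\frac{4n}{\beta-4n}\le\frac1{24\sqrt n}.$$

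Since $|e_i-w_i^{\rm rec}|\le3/2$,

$$e_i-v_i^{\rm rec}=\gamma_i\,(e_i-w_i^{\rm rec}+d),\qquad|d|\le\frac1{16\sqrt n}.$$

Coordinate $i$ gives $1=\gamma_i(1+d_i)$, so $\gamma_i>0$. Each other coordinate gives $v_{im}=\gamma_i(w_{im}-d_m)$. Because $|w_{im}|=1/(4\sqrt n)>|d_m|$, this has the sign of $w_{im}$. All $n^2$ synapses are therefore certain. ∎

In this example, root-mean-square rates are at most $300n$ and the noise has unit variance. The same data arise by averaging $n^2$ repetitions of each pattern with single-trial noise $\sigma_1=n$. This uses $n^3$ trials at bounded single-trial signal-to-noise ratio, as stated in Section V.
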